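# How Many Examples Must a Classifier Leak? Learning Capacity and the Natarajan Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract:** The learning capacity of an algorithm, multiplied by its sample size $m$, measures how many training examples its output leaks. We ask how small this leakage can be made by collecting more data. The setting is agnostic multiclass classification with $n$ inputs and any finite set of labels, and learners may be randomized and improper. For every class of Natarajan dimension $d\ge1$, every excess risk $\epsilon\le1/8$, and all sufficiently large $m$, we prove that the least leakage is $\Omega(d/\epsilon)$ and $O((d/\epsilon)\log^4(n/\epsilon))$. These bounds involve neither the number of labels nor the DS dimension, although the latter is what characterizes learnability. We also exhibit classes that require $\Omega(n)$ examples to learn and whose least leakage, at fixed $\epsilon$, is $\Theta(1+n/\log m)$ once $m$ exceeds a constant multiple of $n^2$. Hence, problems of arbitrarily large sample complexity can be learned while leaking a bounded number of examples.

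**Keywords:** learning capacity; uniform generalization; information leakage; membership inference; multiclass classification; Natarajan dimension

## 1. Introduction

### 1.1. Information Leakage

An accurate learning algorithm has to depend on its sample, yet we would like it to reveal little about any one example. Alabdulmohsin [1] quantifies the second requirement by the *learning capacity*

$$C(\mathcal L)=\sup_p\ \mathcal J(\hat{\mathbf z};\mathbf h).$$

Here, $\mathcal L$ receives $m$ i.i.d. examples from $p$ and returns a hypothesis $\mathbf h$, and $\hat{\mathbf z}$ is a uniformly chosen training example. The quantity $\mathcal J$ is the total variation distance between their joint law and the product of their marginals.

The capacity equals the largest expected generalization risk over all distributions and all losses with values in $[0,1]$ [1, Theorem 2]. It is also the largest advantage of a membership test that knows $p$, in the sense of [2]. An algorithm that publishes $k$ of its examples, drawn from a continuous distribution, has $\mathcal J=k/m$ [1, Lemma A1]. We therefore call $m\,C(\mathcal L)$ the *leakage* of $\mathcal L$.

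A learner can always ignore the examples it does not need, so the least leakage of an accurate learner is at most the sample complexity. Do the two quantities measure the same thing? For binary classification, the existence of an empirical risk minimizer with vanishing capacity is equivalent to a finite Vapnik–Chervonenkis (VC) dimension [1, Theorem 10], which suggests that they might. We show that they do not, and we identify the dimension that leakage follows in multiclass classification.

### 1.2. Types of Dimension

Let $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ be a class of predictors. The VC dimension has two principal extensions to more than two labels.

**Definition 1** (Natarajan Dimension [3]). *The Natarajan dimension $d$ is the largest number of inputs $x_i$ that can be given labels $y_i^+\ne y_i^-$ so that every choice of one of the two labels at each $x_i$ is realized by a member of $\mathcal H$.*

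**Definition 2** (DS Dimension [4]). *A pseudo-cube is a finite nonempty set $B\subseteq\mathcal Y^r$ in which, for every word and every coordinate, some other word differs from it in that coordinate only. The DS dimension $d_{DS}$ is the largest $r$ such that the restriction of $\mathcal H$ to some $r$ inputs contains a pseudo-cube.*

The DS dimension characterizes learnability, whereas the Natarajan dimension does not. In fact, there are classes with $d=1$ and $d_{DS}=|\mathcal X|$ [5].

### 1.3. Paper Outline

Let $\mathcal X$ and $\mathcal Y$ be finite, with $|\mathcal X|=n$. Write $\kappa_{\mathcal H}(m,\epsilon)$ for the least leakage of a learner, possibly randomized and improper, that uses $m$ examples and has expected excess risk at most $\epsilon$ under every distribution. In Section 4, we prove that

$$\frac d\epsilon+\frac{d_{DS}}{\log m}\ \lesssim\ \kappa_{\mathcal H}(m,\epsilon)\ \lesssim\ \frac d\epsilon\log^4\frac n\epsilon+\frac n{\log m}\tag{1}$$

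whenever $d\ge1$, $\epsilon\le1/8$, and $m$ exceeds a fixed power of $n/\epsilon$. The upper bound is our main result. It shows that, in the large-sample limit, the Natarajan dimension determines the leakage up to the displayed logarithmic factor, however many labels there are.

In Section 5, we remove that factor for a family of classes with $d_{DS}=n$, at fixed accuracy. Their limiting leakage is bounded while their sample complexity is not. Sections 6 and 7 contain concluding remarks and open problems.

## 2. Notation

Throughout, $\mathcal Z=\mathcal X\times\mathcal Y$ is finite, $d\ge1$, and $0<\epsilon\le1/8$. We identify a predictor $h$ with its graph in $\mathcal Z$, so its risk is $R(h)=1-p(h)$. A learner is a stochastic map $\mathcal L:\mathcal Z^m\to\mathcal Y^{\mathcal X}$, with no restriction on computation. It is *$\epsilon$-accurate* if $\mathbb E R(\mathbf h)\le\min_{h\in\mathcal H}R(h)+\epsilon$ for all $p$. Thus,

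$$\kappa_{\mathcal H}(m,\epsilon)=\inf\{m\,C(\mathcal L):\ \mathcal L\text{ is $\epsilon$-accurate and uses $m$ examples}\}.$$

We write $\|P,Q\|_{\mathcal T}$ for the total variation distance and $\mathbb I\{\cdot\}$ for an indicator. Logarithms are natural. Constants hidden by $O(\cdot)$ and $\lesssim$ are universal.

## 3. Related Work

The information that a binary classifier must retain has been studied through mutual information [6] and conditional mutual information [7,8]. In stochastic convex optimization, there are problems in which the number of traceable examples is of the order of the sample complexity [9,10]. For binary classes of VC dimension $d$, a learner can keep this number at $O(d\log^2m)$ [10]. These results do not separate the two dimensions above.

To our knowledge, the best upper bounds previously available for $\kappa_{\mathcal H}$ come from two sources. The first is subsampling. The agnostic sample complexity is $d/\epsilon^2+d_{DS}/\epsilon$ up to logarithmic factors, by Cohen et al. [11] and Pabbaraju [12]. The second is differential privacy. The exponential mechanism [13] and Natarajan's bound on $|\mathcal H|$ [3] give leakage $O((d/\epsilon)\log(n|\mathcal Y|))$. The first bound involves $d_{DS}$ and the second involves $|\mathcal Y|$. For large $m$, Equation (1) removes both.

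Our lower bounds use familiar methods. The term $d/\epsilon$ is a fingerprinting calculation with a beta prior [14]. The other term combines the pseudo-cube argument of [4] with random frequencies, in the spirit of [15].

The upper bound also borrows several ideas. Our filters are dense hypergraph containers [16,17], and we combine tests by boosting, as in sample compression [18,19]. We choose a scale by region growing [20]. The need for a description that survives multiplicative changes of the distribution resembles compression with uncertain priors [21]. Selection from a prior that gives good hypotheses enough mass follows [13,22]. Finally, the separating classes are those that Brukhim et al. [5] obtained from the complexes of Januszkiewicz and Świątkowski [23].

## 4. Leakage and the Natarajan Dimension

### 4.1. Preliminary Definitions

A subset of $\mathcal Z$ is *realizable* if it lies in some $h\in\mathcal H$. It is *functional* if it contains at most one label for each input. A functional set has at most $n$ points. We turn it into a predictor by assigning a fixed default label to the remaining inputs.

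We bound capacity through the average effect of deleting one example, a quantity known as average sensitivity [24].

**Lemma 1** (Deletion). *Suppose that, for each $i$, the learner $\mathcal L_i$ ignores the $i$th example. If $\sum_i\mathbb E_{\mathbf s}\|\mathcal L(\mathbf s),\mathcal L_i(\mathbf s)\|_{\mathcal T}\le\kappa_0$ for every $p$, then $m\,C(\mathcal L)\le2\kappa_0$.*

**Proof.** Fix a loss with values in $[0,1]$. For $\mathcal L_i$, the expected loss on the $i$th example equals the expected loss on a fresh example. Replacing $\mathcal L_i$ by $\mathcal L$ changes each of the two by at most the $i$th summand. Average over $i$ and apply [1, Theorem 2]. □

### 4.2. Characterization Result

**Theorem 1** (Lower Bounds). *For every $m\ge1$,*

$$\kappa_{\mathcal H}(m,\epsilon)\ge\max\Big\{\frac d{216\,\epsilon},\ \frac{d_{DS}}{128\log(em)}\Big\}.$$

**Proof.** See Appendix A. □

**Theorem 2** (Upper Bound). *There is a universal constant $c$ such that, for every $\mathcal H\subseteq\mathcal Y^{\mathcal X}$ with $|\mathcal X|=n$, finite $\mathcal Y$, and Natarajan dimension $d\ge1$, every $\epsilon\le1/8$, and every $m\ge(n/\epsilon)^c$,*

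$$\kappa_{\mathcal H}(m,\epsilon)\le c\,\Big(\frac d\epsilon\log^4\frac n\epsilon+\frac n{\log m}\Big).$$

**Corollary 1.** *If, in addition, $m\ge e^n$, then*

$$\frac d{216\,\epsilon}\le\kappa_{\mathcal H}(m,\epsilon)\le2c\,\frac d\epsilon\log^4\frac n\epsilon.$$

The idea behind Theorem 2 is as follows. Say that a point of frequency $e^{-\lambda}$ has depth $\lambda$. Suppose that we have a set that contains the frequent points of the best hypothesis and is functional down to depth $2\Lambda$. Cutting it at a random depth in $[\Lambda,2\Lambda]$ gives an accurate predictor. The cut leaks only $O(n/\Lambda)$ examples, because few points lie near it.

The difficulty is to find such a set when $\Lambda$ is large, since there may be exponentially many labels at that depth. We will show that the depth can be *doubled* at a cost that does not depend on its current value.

### 4.3. Tests, Filters and Votes

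A *pair* consists of two points of $\mathcal Z$ with the same input and different labels. A set $S$ *fits* a list of pairs $\pi$ if $S$, together with any choice of one point from each pair, is realizable. Subsets of a set that fits $\pi$ also fit $\pi$. If any set fits $\pi$, then $\pi$ has at most $d$ pairs, by Definition 1.

Fix $k=1000d$ and $\delta=1/640$.

**Definition 3** (Test). *A test consists of a list $\pi$ of at most $d$ pairs, sets $S_1,\dots,S_r$ of at most $k$ points each (its contexts), and an integer $t\in\{0,\dots,r\}$. It accepts $z\in\mathcal Z$ if $S_i\cup\{z\}$ fits $\pi$ for at least $t$ indices $i$.*

**Lemma 2** (Dichotomy). *There is a universal integer $c_0$ with the following property. Let $1\le b\le B$ be integers, and let $K\subseteq T\subseteq V\subseteq\mathcal Z$, where $K$ is nonempty and realizable, $|T|\le e^b$, and $|V|\le e^B$. For every distribution $\nu$ on $T$, one of the following holds:*

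*(a) A test with no pairs and $c_0b$ contexts in $T$ accepts all of $K$ and rejects $\nu$-mass at least $\delta/8$.*

*(b) A test with pairs in $V$ and $c_0B$ contexts in $T$ accepts $\nu$-mass at least $9/10$, and the points of $V$ that it accepts form a functional set.*

**Proof.** See Appendix B. □

For fixed $b\le B$ and a sufficiently large universal integer $c_1$, define two families of subsets of $\mathcal Z$.

- A *filter* in $\mathcal F(T)$ is the set of points accepted by all of at most $c_1b$ tests, each with no pairs and $c_0b$ contexts in $T$.
- A *vote* in $\mathcal V(T,V)$ is the set of points accepted by a strict majority of $5b$ tests, each with pairs in $V$ and $c_0B$ contexts in $T$.

We also put the empty set in both families. The families grow with $T$ and $V$. There are at most $(|T|+1)^k$ contexts and $(|V|^2+1)^d$ lists of pairs. Hence, whenever $|T|\le e^b$ and $|V|\le e^B$,

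$$\log|\mathcal F(T)|=O(db^3),\qquad\log|\mathcal V(T,V)|=O(db^2B).\tag{2}$$

It will be essential that the first bound does not involve $B$ and that the second is linear in $B$.

**Lemma 3** (Compression). *Let $K\subseteq T\subseteq V$, where $K$ is realizable, $|T|\le e^b$, and $|V|\le e^B$. Then there are $\Phi\in\mathcal F(T)$ and $\Psi\in\mathcal V(T,V)$ such that*

$$K\subseteq T\cap\Phi\subseteq\Psi\qquad\text{and}\qquad\Psi\cap V\text{ is functional}.$$

**Proof.** If $K$ is empty, take both sets to be empty. Otherwise, give each point of $T$ weight one, and apply Lemma 2 repeatedly with $\nu$ proportional to the weights. In case (a), set the weights of the rejected points to zero. In case (b), halve the weights of the accepted points. Stop when case (b) has occurred $5b$ times.

The total weight is multiplied by at most $1-\delta/8$ in case (a) and by at most $0.55$ in case (b). It never falls below $2^{-5b}$, because no point of $K$ is removed. So, case (a) occurs $O(b)$ times. Let $\Phi$ be the filter formed by these tests, and let $\Psi$ be the vote formed by the others.

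If a point of $T\cap\Phi$ is accepted by $j$ of the latter tests, then $2^{-j}\le e^b(0.55)^{5b}$. This gives $j>5b/2$, so the point lies in $\Psi$. Any two points of $\Psi\cap V$ are accepted by a common test of type (b), so they do not form a pair. □

### 4.4. A Robust Prior

For a depth function $u:\mathcal Z\to\mathbb R$, write $V_\lambda(u)=\{z:u(z)\le\lambda\}$. Let $L_0=\lceil\log(n/\epsilon)\rceil\ge3$. Fix $\Lambda=2^IL_0\le nL_0$, where $I\ge0$ is an integer. We call $u$ *admissible* if $|V_\lambda(u)|\le e^\lambda$ for $0\le\lambda\le8\Lambda$.

**Proposition 1.** *There are a number $\Gamma\ge2$ with $\Gamma=O(dL_0^4)$ and, for each $v\in\mathbb R^{\mathcal Z}$, a sub-probability distribution $\mu_v$ on the subsets of $\mathcal Z$, such that:*

1. *If $\mu_v(A)>0$, then $A\cap V_{2\Lambda}(v)$ is functional.*
2. *If $u$ is admissible and $K\subseteq V_{L_0}(u)$ is realizable, then*

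$$\sum_{A\supseteq K}\ \inf_{\|v-u\|_\infty\le1}\mu_v(A)\ \ge\ e^{-\Gamma}.$$

**Proof.** We define $\mu_v$ by a random procedure that may abort. Start with $A=\mathcal Z$, and run one stage for each $L=L_0,2L_0,4L_0,\dots,\Lambda$, using the families of Section 4.3 with $b=3L_0$ and $B=8L$. Given $A$ and a filter $\Phi$, let $\mathcal W_j(v)$ be the set of all

$$\Psi\in\mathcal V\big(A\cap V_{2L+j}(v),\ V_{7L+j}(v)\big)$$

such that

$$\Psi\supseteq A\cap\Phi\cap V_{2L-j}(v)\qquad\text{and}\qquad\Psi\cap V_{7L-j}(v)\text{ is functional}.$$

All three requirements become weaker as $j$ increases. More precisely,

$$\mathcal W_j(v)\subseteq\mathcal W_{j+1}(v')\quad\text{whenever }\|v-v'\|_\infty\le1.\tag{3}$$

A stage makes three uniform choices: first $\Phi\in\mathcal F(A\cap V_{2L+1}(v))$, then $j\in\{1,\dots,L-1\}$, and then $\Psi\in\mathcal W_j(v)$. It aborts if the last set is empty, and otherwise replaces $A$ by $\Psi$. After the last stage, the procedure returns $A$ if $A\cap V_{2\Lambda}(v)$ is functional, and aborts otherwise. The first claim holds by construction.

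For the second claim, fix $u$ and $K$. We describe outcomes that maintain the following invariant at the start of each stage:

$$K\subseteq A,\qquad|A\cap V_{3L}(u)|\le e^b.\tag{4}$$

It holds initially by admissibility.

Apply Lemma 3 with $T=A\cap V_{2L}(u)$ and $V=V_{7L}(u)$. We obtain a filter $\Phi\supseteq K$ in $\mathcal F(T)$ for which $\mathcal W_0(u)$ is nonempty. Let $\|v-u\|_\infty\le1$. Since

$$T\subseteq A\cap V_{2L+1}(v)\subseteq A\cap V_{3L}(u),$$

the procedure at $v$ chooses this filter with probability at least $e^{-O(db^3)}$, by Equation (2).

Equations (2) and (4), together with admissibility, also give $\log|\mathcal W_L(u)|=O(db^2L)$. Moreover,

$$\prod_{j=1}^{L-1}\frac{|\mathcal W_{j+1}(u)|}{|\mathcal W_{j-1}(u)|}\le|\mathcal W_L(u)|^2.$$

Hence, one of these ratios is at most $e^{O(db^2)}$, a bound in which $L$ has canceled. Fix such a $j$, and call the outcomes $(\Phi,j,\Psi)$ with $\Psi\in\mathcal W_{j-1}(u)$ *successful*.

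By Equation (3), we have $\mathcal W_{j-1}(u)\subseteq\mathcal W_j(v)\subseteq\mathcal W_{j+1}(u)$. So, at every $v$ under consideration, each successful outcome has probability at least

$$\frac{e^{-O(db^3)}}{L\,|\mathcal W_{j+1}(u)|}.\tag{5}$$

Neither the successful outcomes nor these lower bounds depend on $v$. Since $\log L=O(b)$, the lower bounds sum to at least $e^{-O(db^3)}$.

A successful $\Psi$ contains $K$, because $K\subseteq A\cap\Phi\cap V_L(u)$. Also, $\Psi\cap V_{6L}(u)$ is functional, so it has at most $n\le e^b$ points. This is Equation (4) for the next stage. After the last stage, it also ensures that the final check succeeds at $v$.

There are at most $1+\log_2n=O(b)$ stages. Multiplying the bounds in Equation (5) along each successful sequence, and summing over the sequences, proves the claim with $\Gamma=O(db^4)$. □

### 4.5. The Learning Algorithm

**Proof of Theorem 2.** We construct a $5\epsilon$-accurate learner, which suffices after rescaling $\epsilon$. Let $\Lambda$ be the largest number of the form $2^IL_0$ that does not exceed $\min\{nL_0,\frac1{20}\log m\}$. It exists with $I\ge0$ if $c$ is large, and $n/\Lambda\le1+40n/\log m$. Take $\mu$ and $\Gamma$ from Proposition 1, and put $\beta=(\Gamma+1)/\epsilon$.

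*Construction.* Given the sample $z_1,\dots,z_m$, draw $\xi$ uniformly from $[0,1]^m$, and set

$$w(z)=\sum_{i:z_i=z}\xi_i,\qquad\bar w(z)=\max\{w(z),\sqrt m\},\qquad u(z)=\log\frac m{\bar w(z)}.$$

For $\lambda\le8\Lambda$, we have $V_\lambda(u)=\{z:w(z)\ge me^{-\lambda}\}$. The total weight is at most $m$, so $u$ is admissible. For $A\subseteq\mathcal Z$, define

$$\sigma(A)=\frac1m\sum_{z\in A}\big(w(z)-me^{-L_0}\big)_+,\qquad\rho(A)=\Big(\max_{h\in\mathcal H}\sigma(h)-\sigma(A)\Big)_+,$$

$$\phi_A(u)=\sup_{0\le r\le1}\ r\inf_{\|v-u\|_\infty\le r}\mu_v(A)^{1/\Gamma},\qquad g_A=\phi_A(u)^\Gamma e^{-\beta\rho(A)},\qquad g=\sum_Ag_A.$$

Let $K$ be the intersection of $V_{L_0}(u)$ with a maximizer of $\sigma$ in $\mathcal H$. Every $A\supseteq K$ has $\rho(A)=0$. Therefore, by Proposition 1,

$$g\ge e^{-\Gamma},\qquad g_A\le\mu_u(A)e^{-\beta\rho(A)}.\tag{6}$$

The learner draws $A$ with probability $g_A/g$, draws $\lambda$ uniformly from $[\Lambda,2\Lambda]$, and returns $A\cap V_\lambda(u)$. This set is functional because $\mu_u(A)>0$. Write $Q_\xi$ for its law given the sample and $\xi$.

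*Sensitivity.* Fix the sample. Let $N_z$ be the number of occurrences of $z$, and put $M=\max_zN_z/\bar w(z)$.

A ball of radius $r$ around $u$ contains the ball of radius $r-\|u'-u\|_\infty$ around $u'$, whenever this radius is nonnegative. Since $\phi_A\ge0$, it follows that, for all $u'$,

$$\phi_A(u')\ge\phi_A(u)-\|u'-u\|_\infty\,\mu_u(A)^{1/\Gamma}.\tag{7}$$

In particular, $\phi_A$, $\rho(A)$, $g_A/g$, and $Q_\xi$ are Lipschitz functions of $\xi$, and are differentiable almost everywhere. Moving $\xi$ by $t$ in the supremum norm moves $u$ by at most $Mt+o(t)$ and $\rho(A)$ by at most $2t$. Thus, with gradients taken in $\xi$,

$$\|\nabla\phi_A\|_1\le M\mu_u(A)^{1/\Gamma},\qquad\|\nabla\rho(A)\|_1\le2.$$

Hölder's inequality and Equation (6) now give

$$\frac12\sum_A\Big\|\nabla\frac{g_A}g\Big\|_1\le\frac1g\sum_A\|\nabla g_A\|_1\le\frac{\Gamma M}g\sum_Ag_A^{1-1/\Gamma}\mu_u(A)^{1/\Gamma}+2\beta\le e\Gamma M+2\beta.$$

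Next, fix $A$ with $g_A>0$. Changing $\xi_i$ changes $A\cap V_\lambda(u)$ only if $z_i\in A$ and $u(z_i)$ crosses $\lambda$. So, the law of this set changes, in total variation, at a rate of at most

$$\frac{\mathbb I\{z_i\in A\cap V_{2\Lambda}(u)\}}{\Lambda\,\bar w(z_i)}.$$

These rates sum to at most $nM/\Lambda$, because $A\cap V_{2\Lambda}(u)$ is functional. Altogether, almost everywhere,

$$\frac12\sum_i\|\partial_iQ_\xi\|_1\le M(e\Gamma+n/\Lambda)+2\beta.\tag{8}$$

We claim that $\mathbb E_\xi M\le6$. The ratio $N_z/\bar w(z)$ exceeds $4$ only if $N_z>4\sqrt m$ and $w(z)<N_z/4$. For such a count, Markov's inequality applied to $e^{-w(z)}$ bounds the probability of the second event by $(e^{1/4}(1-e^{-1}))^{N_z}\le2^{-\sqrt m}$. There are at most $\sqrt m$ such points, and $M\le\sqrt m$ always. Hence, $\mathbb E_\xi M\le4+m2^{-\sqrt m}\le6$.

Let $\xi^i$ be $\xi$ with its $i$th coordinate set to zero. Integrating along that coordinate bounds $\mathbb E_\xi\|Q_\xi,Q_{\xi^i}\|_{\mathcal T}$ by $\frac12\mathbb E_\xi\|\partial_iQ_\xi\|_1$. By Equation (8),

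$$\sum_i\mathbb E_\xi\|Q_\xi,Q_{\xi^i}\|_{\mathcal T}\le\kappa_0,\qquad\text{where }\kappa_0=6(e\Gamma+n/\Lambda)+2\beta.\tag{9}$$

The law $Q_{\xi^i}$ does not depend on $z_i$. By Lemma 1, the leakage is at most $2\kappa_0$, which has the required order.

*Accuracy.* By Equation (6), the chosen $A$ has $\rho(A)\ge t$ with probability at most $e^{\Gamma-\beta t}$. So, $\mathbb E\rho(A)\le\epsilon$. Let $h^\star$ minimize the risk in $\mathcal H$. The output $\mathbf h$ contains $A\cap V_{L_0}(u)$, and $ne^{-L_0}\le\epsilon$. Therefore,

$$\frac{w(\mathbf h)}m\ge\sigma(A)\ge\frac{w(h^\star)}m-\epsilon-\rho(A).$$

The right side has expectation at least $\frac12p(h^\star)-2\epsilon$.

The left side equals $\frac1m\sum_i\xi_i\,\mathbb I\{z_i\in\mathbf h\}$. In its $i$th term, replace $\mathbf h$ by the output obtained from $\xi^i$, which is independent of $(z_i,\xi_i)$. Applying Equation (9) to this replacement, and again to the risks of the two outputs, bounds the expectation of the left side by $\frac12\mathbb E\,p(\mathbf h)+3\kappa_0/(2m)$.

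Thus, the excess risk is at most $4\epsilon+3\kappa_0/m$. Since $d\le n$ and $m\ge(n/\epsilon)^c$, this is at most $5\epsilon$ when $c$ is large. □

**Remark 1.** *Equation (9) holds for every fixed sample. Hence, the learner has small average sensitivity on every dataset, in addition to having small capacity.*

## 5. Leakage and Sample Complexity

### 5.1. Square-Free Classes

For one family of classes, a different algorithm removes the dependence of the limiting leakage on $n$.

**Definition 4** (Square-Free Class). *Join two distinct points of $\mathcal Z$ if some $h\in\mathcal H$ contains both. The class $\mathcal H$ is square-free if this graph has no induced cycle of length four.*

Two inputs that are shattered in the sense of Definition 1 produce such a cycle. So, a square-free class has Natarajan dimension at most one.

**Theorem 3.** *For every $\epsilon\le1/8$, there is a constant $c_\epsilon$ such that every square-free class on $n$ inputs, with finitely many labels, satisfies*

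$$\kappa_{\mathcal H}(m,\epsilon)\le c_\epsilon\Big(1+\frac n{\log m}\Big)\qquad\text{for all }m\ge c_\epsilon n^2.$$

**Proof.** See Appendix C. □

### 5.2. An Unbounded Separation

We use the following published construction. Its hypotheses are the maximal simplices of a properly colored complex with no empty squares.

**Theorem 4** ([23]; see [5, Section 5]). *For every $n\ge2$, there are a finite set $\mathcal Y$ and a square-free pseudo-cube $\mathcal H_n\subseteq\mathcal Y^n$.*

**Corollary 2.** *Fix $\epsilon\le1/8$. Every $\epsilon$-accurate learner for $\mathcal H_n$ uses at least $n/2$ examples. For $m\ge c_\epsilon n^2$,*

$$\kappa_{\mathcal H_n}(m,\epsilon)=\Theta\Big(1+\frac n{\log m}\Big),$$

*with constants that depend only on $\epsilon$. In particular, the least leakage is bounded independently of $n$ once also $m\ge e^n$.*

**Proof.** Draw the inputs uniformly, and label them by a uniformly chosen member of $\mathcal H_n$. Given all the other labels, the label of an unseen input is uniform on at least two values. The expected risk is therefore at least $\frac12(1-1/n)^m$, which exceeds $1/4$ if $m<n/2$. The leakage estimate follows from Theorems 1 and 3, since $d=1$ and $d_{DS}=n$. □

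## 6. Concluding Remarks

The number of examples that a learner needs and the number that it must leak are different measures of a learning problem. In multiclass classification on finite domains, the first depends on the DS dimension. In the large-sample limit, the second is determined by the Natarajan dimension, up to a factor polylogarithmic in $n/\epsilon$. Binary classification conceals this distinction because the two dimensions coincide there.

By Corollary 2, no function of the sample complexity that tends to infinity can be a general lower bound on leakage at fixed accuracy. The improvement does have a cost in data. By Theorem 1, leakage $\kappa$ requires $\log(em)\ge d_{DS}/(128\kappa)$, and the classes $\mathcal H_n$ show that this exponential scale is the correct one.

## 7. Further Research Directions

### 7.1. The Size of the Domain

We do not know whether the factor $\log^4(n/\epsilon)$ can be removed for all classes. Is the limiting leakage always bounded by a function of $d$ and $\epsilon$ alone, as it is for square-free classes?

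### 7.2. Proper and Efficient Learners

Our learners may return predictors outside $\mathcal H$, and we make no claim about their running time. Which dimension describes the leakage of proper learners?

### 7.3. General Losses

The Natarajan dimension enters the upper bound only by limiting the length of a list of pairs. Does a scale-sensitive version of this restriction describe the leakage for general bounded losses?

## Appendix A. Proof of Theorem 1

Let $\mathcal L$ be $\epsilon$-accurate.

**The Natarajan term.** Take $x_i$ and $y_i^\pm$ from Definition 1. Define $a$ by $2a+1=1/(27\epsilon^2)$, so that $a\ge1/(108\epsilon^2)$. Draw independent $\theta_1,\dots,\theta_d$ with $(1+\theta_i)/2\sim\mathrm{Beta}(a,a)$, and let $p(x_i,y_i^\pm)=(1\pm\theta_i)/(2d)$. We have $\mathbb E\theta_i^2=27\epsilon^2$ and $\mathbb E\theta_i^4\le3(\mathbb E\theta_i^2)^2$. By Hölder's inequality, $\mathbb E|\theta_i|\ge3\epsilon$.

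Put $f_i=\mathbb I\{\mathbf h(x_i)=y_i^+\}-\mathbb I\{\mathbf h(x_i)=y_i^-\}$. Then $p(\mathbf h)\le\frac1{2d}\sum_i(1+f_i\theta_i)$, while some member of $\mathcal H$ attains $\frac1{2d}\sum_i(1+|\theta_i|)$. Accuracy therefore gives $\sum_i\mathbb E[f_i\theta_i]\ge d\epsilon$.

Let $N_i^\pm$ count the occurrences of $(x_i,y_i^\pm)$, and let $N_i=N_i^++N_i^-$. The posterior mean of $\theta_i$ is $(N_i^+-N_i^-)/(2a+N_i)$, so

$$\mathbb E\big[f_i(N_i^+-N_i^--N_i\theta_i)\big]=2a\,\mathbb E[f_i\theta_i].$$

For fixed $\theta$, consider the loss whose value at $(x_i,y_i^\pm)$ is $(2+f_i(\pm1-\theta_i))/4\in[0,1]$. Its population mean is $1/2$. Averaging its generalization gap over $\theta$ yields

$$m\,C(\mathcal L)\ge\frac a2\sum_i\mathbb E[f_i\theta_i]\ge\frac d{216\,\epsilon}.$$

**The DS term.** Write $r=d_{DS}$. If $r=1$, the first bound implies the second, so assume $r\ge2$. Label $r$ inputs by a uniformly chosen word of a pseudo-cube on them. Independently, draw their probabilities from $\mathrm{Dirichlet}(a,\dots,a)$, where now $a=1/(8\log(em))$.

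Let $N_i$ count the occurrences of input $i$, and let $e_i$ indicate an error of $\mathbf h$ there. The posterior mean of the probability of input $i$ is $(a+N_i)/(ar+m)$. Writing $R_{\mathbf s}$ for the empirical risk, we obtain

$$m\,\mathbb E\big[R(\mathbf h)-R_{\mathbf s}(\mathbf h)\big]=a\sum_i\mathbb Ee_i-ar\,\mathbb ER(\mathbf h).$$

The distribution is realizable, so $\mathbb ER(\mathbf h)\le1/8$. Given the other labels, the $i$th label is uniform on at least two values. Hence, $\mathbb Ee_i\ge\frac12\Pr\{N_i=0\}$. Finally,

$$\Pr\{N_i=0\}=\prod_{j=0}^{m-1}\Big(1-\frac a{ar+j}\Big)\ge1-\frac1r-a\log(em)\ge\frac38.$$

It follows that $m\,C(\mathcal L)\ge ar/16$, as claimed. □

## Appendix B. Proof of Lemma 2

Make $j$ independent draws, each of which is blank with probability $1/2$ and is otherwise distributed as $\nu$. Let $\mathbf G_j$ be the set of non-blank values, and define

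$$\theta_j(F,\pi)=\Pr\{F\cup\mathbf G_j\text{ fits }\pi\}.$$

At a state $(F,\pi,j)$ with $j\ge1$ and $\theta_j(F,\pi)>0$, put

$$\alpha(z)=\frac{\theta_{j-1}(F\cup\{z\},\pi)}{\theta_{j-1}(F,\pi)},\qquad\bar\alpha=\mathbb E_{z\sim\nu}\,\alpha(z).$$

Conditioning on the last draw gives

$$\frac{\theta_j(F,\pi)}{\theta_{j-1}(F,\pi)}=\frac{1+\bar\alpha}2.\tag{A1}$$

Let $\mathbf S$ be $F\cup\mathbf G_{j-1}$ conditioned on fitting $\pi$. Then $\alpha(z)$ is the probability that $\mathbf S\cup\{z\}$ fits $\pi$. By Hoeffding's inequality and the union bound, for large enough $c_0$ there are $c_0b$ realizations of $\mathbf S$ whose empirical frequencies approximate $\alpha$ within $\delta/8$ on all of $T$. Likewise, $c_0B$ realizations achieve this on all of $V$. These will be our contexts. In every state used below, they lie in $T$ and have at most $k$ points.

**First walk.** Keep $\pi$ empty and start from $F=\emptyset$, $j=k$. If some $z\in K$ satisfies

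$$\theta_{j-1}(F\cup\{z\},\emptyset)\le(1+\delta)\,\theta_j(F,\emptyset),$$

add $z$ to $F$ and decrease $j$ by one. Since $F\subseteq K$ is realizable, we have $\theta_j(F,\emptyset)\ge2^{-j}>0$ throughout.

Suppose that the walk gets stuck at some $j\ge1$. By Equation (A1), every $z\in K$ then satisfies

$$\alpha(z)>(1+\delta)\frac{1+\bar\alpha}2\ge\bar\alpha+\frac\delta2.$$

Use $c_0b$ contexts, and accept a point when its empirical frequency is at least $\bar\alpha+\delta/4$. This test accepts $K$. Every accepted point of $T$ has $\alpha(z)\ge\bar\alpha+\delta/8$, and this number is at most one because $K$ is nonempty. By Markov's inequality, the accepted mass is at most $\bar\alpha/(\bar\alpha+\delta/8)\le1-\delta/8$. This is case (a).

Otherwise, the walk reaches $j=0$, where $\theta_0(F,\emptyset)=1$. Then

$$\theta_k(\emptyset,\emptyset)\ge(1+\delta)^{-k}.\tag{A2}$$

**Second walk.** Assume Equation (A2). Keep $F$ empty and start from the empty list $\pi$ and $j=k$. While $j\ge1$, make either of the following moves if possible:

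1. If $\theta_{j-1}(\emptyset,\pi)\ge(1+2\delta)\,\theta_j(\emptyset,\pi)$, decrease $j$ by one.
2. If a pair $z,z'\in V$ has $\alpha(z),\alpha(z')\ge3/4$, append it to $\pi$ and decrease $j$ by one.

In the second move, both $\mathbf S\cup\{z\}$ and $\mathbf S\cup\{z'\}$ fit the old list with probability at least $1/2$. This is exactly the event that $\mathbf S$ fits the new list. So, the value of $\theta$ at the current state falls by a factor of at most two. In particular, it stays positive, and there are at most $d$ moves of this kind.

If the walk reached $j=0$, we would have

$$1\ge(1+\delta)^{-k}(1+2\delta)^{k-d}\,2^{-d},$$

which is false for $k=1000d$ and $\delta=1/640$. Hence, it gets stuck at some $j\ge1$.

Since the first move is unavailable, Equation (A1) gives $1-\bar\alpha\le4\delta$. Since the second is unavailable, $\{z\in V:\alpha(z)\ge3/4\}$ is functional. Use $\pi$ and $c_0B$ contexts, and accept a point when its empirical frequency is at least $7/8$. The accepted points of $V$ lie in this functional set. The rejected points of $T$ have $1-\alpha(z)\ge1/16$, so their $\nu$-mass is at most $64\delta=1/10$. This is case (b). □

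## Appendix C. Proof of Theorem 3

Work in the graph of Definition 4. Two distinct non-adjacent points are said to *conflict*. Let $\mathcal N(z)$ be the set of points that do not conflict with $z$. Every clique is functional. If $z$ and $z'$ conflict, then $\mathcal N(z)\cap\mathcal N(z')$ is a clique, since there is no induced four-cycle.

**A greedy routine.** The routine receives a set $W\subseteq\mathcal Z$ and reads $M$ examples in order, ignoring those outside $W$. When $z_t\in W$ arrives, let $c_t$ count the previously accepted examples that conflict with it, with multiplicity.

- If $c_t=0$, accept $z_t$.
- Otherwise, draw $U_t$ uniformly from $[0,1]$. If $U_t>c_t^{-2}$, discard $z_t$. If $U_t\le c_t^{-2}$, stop and return $\mathcal N(z_t)\cap\mathcal N(z_a)$, where $z_a$ is the earliest accepted example that conflicts with $z_t$.

If the routine never stops, it draws $\tau\in\{1,\dots,\lceil\sqrt M\rceil\}$ with probability proportional to $1/\tau$, and returns the points accepted at least $\tau$ times. The output is always a clique.

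**Its sensitivity.** Delete one example while keeping the same $U_t$ and $\tau$. Every discarded example has $c_t\ge2$, so one deletion cannot cause it to be accepted. The output can change in only three ways.

First, the deleted example may be one of the two that define the output at a stop. This accounts for at most two indices.

Second, it may be one of the $c_t$ examples that conflict with a discarded $z_t$ for which $c_t^{-2}<U_t\le(c_t-1)^{-2}$. For $c\ge2$,

$$c\big((c-1)^{-2}-c^{-2}\big)\le6c^{-2}.$$

The expected sum of $c_t^{-2}$, over the steps reached with $c_t\ge1$, is the probability of stopping. So, this case accounts for at most six indices in expectation.

Third, the routine may never stop, and the deleted point may have been accepted exactly $\tau$ times. At most $n$ distinct points are accepted, and $j\Pr\{\tau=j\}\le2/\log M$ for all $j$.

In total, the expected number of deletions that change the output is at most

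$$8+2n/\log M.\tag{A3}$$

**Its accuracy.** Suppose that $K\subseteq W$ is a clique with $p(W\setminus K)\le\eta$, where $\eta=\epsilon^2$. We claim that

$$\mathbb E\,p(\text{output})\ge p(K)-8\epsilon-2n/\sqrt M.\tag{A4}$$

Call the points of $W\setminus K$ *outliers*. A point of $K$ is *blocked* once it conflicts with an accepted example. Let $q$ be the current blocked mass. Only an accepted outlier can increase $q$.

Let $Y_j=1+q/\eta$, evaluated just before the routine processes its $j$th outlier. Set $Y_j=0$ if it never does so. Suppose that this outlier blocks additional mass $\Delta$. Until the next outlier arrives, each newly blocked point has exactly one conflict, so its arrival would stop the routine. The next outlier is therefore processed with conditional probability at most $\eta/(\eta+\Delta)$. Since

$$1+(q+\Delta)/\eta\le(1+q/\eta)(1+\Delta/\eta),$$

the sequence $Y_j$ is a nonnegative supermartingale with $Y_1\le1$. By the maximal inequality, except with probability $\eta/\epsilon=\epsilon$, every outlier that is processed arrives while $q\le\epsilon$.

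Call an outlier *bad* if it conflicts with more than $2\epsilon$ of the mass of $K$. Fix a bad point $z$. While the routine runs and $q\le\epsilon$, each step increases the conflict count of $z$ with probability at least $\epsilon$. During this period, the count spends at most $1/\epsilon$ steps at each value, in expectation. Hence, the probability that some bad outlier arrives while $q\le\epsilon$, and is accepted or causes a stop, is at most

$$\frac\eta\epsilon\Big(1+\sum_{c\ge1}c^{-2}\Big)\le3\epsilon.$$

Exclude these two events. If the routine stops, each of its two defining points conflicts with at most $2\epsilon$ of the mass of $K$, so the output misses at most $4\epsilon$ of it. If it does not stop, the final blocked mass is at most $3\epsilon$, and every occurrence of an unblocked point of $K$ has been accepted. For $J=\lceil\sqrt M\rceil$ and any $t\in[0,1]$, we have $t\Pr\{\mathrm{Bin}(M,t)<J\}\le J/(M+1)$. So, the points of $K$ seen fewer than $J$ times have expected mass at most $2n/\sqrt M$. This proves Equation (A4).

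**Choosing $W$.** Reserve $k_1$ examples. For each subset $F$ of them, let $W_F=\bigcap_{z\in F}\mathcal N(z)$, with $W_\emptyset=\mathcal Z$. Let $h^\star$ minimize the risk in $\mathcal H$. We show that, if $k_1$ is large in terms of $\epsilon$, then with probability at least $1-\epsilon$ some $W_F$ contains a clique $K$ with

$$p(K)\ge p(h^\star)-2\epsilon,\qquad p(W_F\setminus K)\le\eta.\tag{A5}$$

Put $\gamma=\eta/3$. Let $U\supseteq h^\star$ be the set of points that conflict with at most $\epsilon$ of the mass of $h^\star$.

Suppose first that two independent examples lie in $U$ and conflict with probability greater than $\gamma^2$. The reserved sample then contains two such points, except with probability $(1-\gamma^2)^{\lfloor k_1/2\rfloor}$. Taking $F$ to consist of them and $K=W_F$ gives Equation (A5).

Otherwise, let $U_0$ be the set of points of $U$ that conflict with at most $\gamma$ of the mass of $U$. By Markov's inequality, $p(U\setminus U_0)\le\gamma$. Either $U_0$ is a clique, or it contains two conflicting points, whose common neighborhood is a clique. In both cases, some clique $K'\subseteq U$ has $p(U\setminus K')\le2\gamma$.

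Now let $F$ consist of the reserved examples that lie in $h^\star$. Then $W_F\supseteq h^\star$ and $\mathbb E\,p(W_F\setminus U)\le(1-\epsilon)^{k_1}$. Except with probability $(1-\epsilon)^{k_1}/\gamma$, we have $p(W_F\setminus U)\le\gamma$, and $K=K'\cap W_F$ satisfies Equation (A5).

**The learner.** Reserve a further $k_2=O(k_1/\epsilon^2)$ examples. Run the routine for all $2^{k_1}$ sets $W_F$ on the remaining $M=m-k_1-k_2$ examples. Return the output that covers the most of the $k_2$ validation examples. By Hoeffding's inequality, this selection loses at most $\epsilon$ in expectation.

By Equations (A4) and (A5), the excess risk is at most $13\epsilon$ once $M\ge4n^2/\epsilon^2$. Each reserved example contributes at most one to the sum in Lemma 1. By Equation (A3), the leakage is therefore at most

$$2\Big(k_1+k_2+2^{k_1}\big(8+2n/\log M\big)\Big).$$

Rescaling $\epsilon$ completes the proof. □
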